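# Disagreement Reweighting for Subpopulation Shift: The Price of Missing Group Labels for Light-Tailed Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for subpopulation shift are group-aware or group-oblivious, according to whether they see group labels. We determine how far apart the two settings are for the squared loss with bounded labels and a possibly misspecified model class. We assume that each hidden group has mass at least $k$, and that within each group the $L^p$ norm of a difference of two models is $O(p^\beta)$ times its $L^2$ norm. This covers linear and polynomial models on Gaussian or log-concave groups. Empirical risk minimization and $f$-divergence robust optimization can exceed the group-aware optimum of the worst-group excess risk by a factor of order $1/k$. We prove that, with unlimited data, the best factor attainable without group labels is
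$$\exp\Big((1+o(1))\sqrt{2\beta\log(1/k)\log\log(1/k)}\Big).$$
It is attained by weighting samples by the disagreement between models, and it depends on neither the dimension nor the number of groups. For finite classes of bounded models we also prove a finite-sample bound with a fast rate. For a fixed number of groups the best factor is polylogarithmic in $1/k$. For linear models on sub-Gaussian groups in $\mathbb R^d$, a semidefinite program of size $d^{O(J)}$ attains the factor $O_J(k^{-1/J})$, and we prove a corresponding statistical query lower bound.

## 1 Introduction

Under subpopulation shift, the training and test data are different mixtures of the same groups. A model is safe against every such shift only if it does well on its worst group. When group labels are available, the worst-group risk can be minimized directly [2]. In many applications they are missing.

Most group-oblivious methods respond by upweighting samples that are hard to fit. Distributionally robust optimization (DRO) uses the current loss [3], [4], and two-stage methods use the errors of a first model [5]. Han et al. [1] treat both settings in one framework. They argue that group-oblivious weights should measure epistemic uncertainty $u$, through the rule $w=c+\eta u$, and their experiments often come close to the group-aware results. They also point to the main obstacle, which is that a noisy sample looks like a minority sample.

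However, their theory uses weights that are constant on the true groups, so it leaves the basic comparison open. *How close can a learner without group labels come to the best group-aware model, and which weights achieve this?* If the smallest group has mass $k$, empirical risk minimization (ERM) comes within a factor $1/k$. For arbitrary groups no learner improves on this order.

We answer the question for the squared loss when each group is light-tailed, in the sense of the moment condition in Assumption 3.1. The groups may overlap, have unrelated means and covariances, and have different regression functions. Write $L=\log(1/k)$. Our contributions are as follows.

1. We give a reweighting rule based on model disagreement that comes within a factor $\exp((1+o(1))\sqrt{2\beta L\log L})=k^{-o(1)}$ of the group-aware optimum. A finite-sample version holds for finite classes of bounded models (Theorem 5.1). Standard loss-based reweighting can lose $\Omega(1/k)$ under the same condition (Proposition 4.1).
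2. We prove that this factor is optimal under the moment condition, including the constant in the exponent. The lower bound holds in one dimension against learners that may output any function (Theorem 5.2).
3. For a fixed number $G$ of groups and unlimited data, the optimal factor is $L^{\Theta(G)}$ (Theorem 5.3).
4. For linear models on sub-Gaussian groups, a semidefinite program of size $d^{O(J)}$ attains $O_J(k^{-1/J})$ (Theorem 5.4). In high dimension, a statistical query algorithm that improves on this order needs tolerance $d^{-\Omega(J)}$ or superpolynomially many queries (Theorem 5.5).

## 2 Related Work

### 2.1 Importance weighting without group labels

The methods of [3], [4] minimize an upper bound on the risk of every sufficiently large subpopulation. That benchmark includes subpopulations made of the worst-fitted points, so it can be much larger than the optimum for the true groups. Hu et al. [6] showed that $f$-divergence DRO does not improve on ERM for the zero-one loss, and Proposition 4.1 is in the same spirit. Comparing groups through excess risk follows [7], although we measure excess over each group's Bayes predictor. The price of multi-group learning studied in [15] is a different quantity, defined for a known family of groups.

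### 2.2 Disagreement and misspecification

The closest work is by Amortila, Cao and Krishnamurthy [8]. They show that ERM multiplies misspecification by the density ratio. They remove this factor by comparing pairs of models on the region where the two disagree, and we borrow that pairwise design. Their guarantee requires one model to be accurate at *every input*. They note that amplification is unavoidable for proper learners under an average error bound on the training distribution.

Our benchmark needs only a small *average* error on each hidden group, which is what group-aware training provides. That error can be concentrated on the disagreement region, so the weights must be designed differently. Our criterion is also related to tournament estimators [9] and to the residual tests of multiaccuracy [10].

### 2.3 Moment methods

Sum-of-squares relaxations trade running time for accuracy in clustering and robust estimation [11], [16], [17]. We use the theorem of [12] that sub-Gaussian moment bounds have sum-of-squares proofs. Our computational lower bound uses the moment-matching construction of [13] and the correlation argument of [18].

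## 3 Preliminary

Let $P=\sum_{g=1}^G k_gP_g$ be a distribution on $\mathcal X\times[-1,1]$, with all $k_g\ge k$. Write $\|\cdot\|_{g,p}$ for the $L^p(P_g)$ norm, $\|\cdot\|_g=\|\cdot\|_{g,2}$, and $m_g(x)=\mathbb E_g[y\mid x]$. For a model class $\mathcal F\subset L^2(P)$, the excess risk on group $g$ and the group-aware optimum are
$$R_g(f)=\|f-m_g\|_g^2,\qquad \mathrm{OPT}=\min_{f\in\mathcal F}\max_gR_g(f).$$
Throughout, minima are assumed to be attained. We write $f^*$ for a minimizer above and $\varepsilon=\sqrt{\mathrm{OPT}}$. We write $Qh$ for the mean of $h$ under a measure $Q$, and $P_n$ for the empirical measure of $n$ independent samples from $P$.

**Group-oblivious setting.** The learner knows $\mathcal F$, $k$ and the constants below. It sees $P_n$, or $P$ itself in the *population setting*, but never the decomposition. It has *factor* $\rho$ if $\max_gR_g(\hat f)\le\rho\,\mathrm{OPT}$ for every admissible decomposition.

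Factor $\rho$ implies factor $1+\rho$ for the raw worst-group loss $\max_g\mathbb E_g(f-y)^2$. For $y=\pm1$, the excess classification error of $\operatorname{sign}f$ on group $g$ is at most $\sqrt{R_g(f)}$.

**Assumption 3.1 (light-tailed groups).** There are $\kappa\ge1$ and $\beta>0$ such that, for all groups $g$, all $f,f'\in\mathcal F$ and all $p\ge2$,
$$\|f-f'\|_{g,p}\le\kappa p^\beta\|f-f'\|_g .$$

For linear models, the case $\beta=1/2$ is what we call sub-Gaussian groups. It includes Gaussians with any means and covariances. Polynomials of degree $D$ on log-concave groups satisfy the assumption with $\beta=D$ [14]. A bi-Lipschitz link changes only $\kappa$.

The Paley–Zygmund inequality gives, for $v=f-f'$,
$$P_g\big(|v|\ge\tfrac12\|v\|_g\big)\ge p_0:=\tfrac12(\kappa4^\beta)^{-4}.\tag{1}$$

Some assumption is necessary. Let $x=1$ with probability $2k$ and $x=0$ otherwise, and let $y$ be an independent fair sign. For either $\omega=\pm1$, the groups could be $\{x=1,y=\omega\}$ and its complement. The model $\omega x$ then has worst-group excess risk $4k/(1-k)$. Any prediction at $x=1$ has excess risk at least $1$ for one value of $\omega$.

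## 4 Method

We first define the weights and the estimator. We then explain why loss-based weights fall short, and give a tractable version for linear models.

### 4.1 Disagreement-based importance weights

Set $B_1=1$. For $j\ge2$, set
$$h_j=1+\log j,\qquad q_j=2j+(2j-2)h_j,\qquad B_j=(\kappa q_j^\beta)^{q_j/h_j}.$$
Let $a_0=1$ and $a_j=a_{j-1}/B_j$, and define
$$w(z)=\sum_{j\ge1}a_jz^{2j-2}=1+a_2z^2+a_3z^4+\cdots,$$
$$\psi(z)=z\,w(z),\qquad\Phi(z)=1+z\psi(z)=\sum_{j\ge0}a_jz^{2j}.$$
These series converge everywhere because $B_j\to\infty$. Let $T(k)>0$ solve
$$\Phi(T(k))=1+\frac4{p_0k}.\tag{2}$$
The function $T(\cdot)$ is decreasing. It is at least $1/2$, since $a_j\le1$ gives $\Phi(1/2)\le4/3$.

For two models and a scale $s>0$, their *disagreement* $z_{f,f',s}$ is $(f'-f)/s$ clipped to $[-T(k),T(k)]$. A sample receives weight $w(z_{f,f',s}(x))$. For a measure $Q$ and a set of scales $\mathcal S$, define
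$$D_Q(f)=\sup_{f'\in\mathcal F,\ s\in\mathcal S}\ \frac{Q[\,w(z)\,z\,(y-f)\,]}{Q\,\Phi(z)},\qquad z=z_{f,f',s}.\tag{3}$$
The numerator is half the rate at which the weighted squared loss decreases when $f$ moves in the direction $z$.

> **Algorithm 1.**
> 1. In the population setting, take $Q=P$ and $\mathcal S=(0,\infty)$. Given a sample, take $Q=P_n$ and $\mathcal S=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$.
> 2. Return $\hat f\in\arg\min_{f\in\mathcal F}D_Q(f)$.

### 4.2 Rethinking loss-based weights

**Proposition 4.1.** Let $k\le1/8$ and $\mathcal F=\{x\mapsto\theta x\}$ on $\mathbb R$. There is a two-group instance satisfying Assumption 3.1 on which each of the following population procedures has factor at least $1/(9k)$:

- ERM, and DRO of the squared loss over any $f$-divergence ball or CVaR set of reweightings of $P$;
- gradient descent on weighted squared losses, in any number of stages started at $\theta=0$, where the weight of a sample depends only on its label and its past predictions.

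On a second such instance, they all lose a factor at least $k^{-2/3}/9$ in raw worst-group loss.

*Proof.* Let $a\in\{k^{1/2},k^{1/3}\}$. The minority has mass $k$, with $x$ uniform on $\{\pm1\}$ and $y=x$. In the majority, $x$ is uniform on $\{\pm a\}$. There $y=-\operatorname{sign}x$ with probability $k/(a(1-k))$, and $y=0$ otherwise. Assumption 3.1 holds because $|x|$ is constant in each group.

By construction $\mathbb E[x\mid y]=0$. Hence, for every weight $W(y)$,
$$\mathbb E\,W(y)(y-\theta x)^2=\mathbb E\,W(y)y^2+\theta^2\,\mathbb E\,W(y)x^2.\tag{4}$$
At $\theta=0$ the loss depends only on $y$, so by Jensen's inequality the worst-case DRO weight can be taken to depend only on $y$. By (4), $\theta=0$ is the unique minimizer. The weights in the second procedure also depend only on $y$ while $\theta=0$, so the iterate never moves.

The model $\theta=0$ has raw and excess risk $1$ on the minority. The model $\theta=1$ fits the minority exactly. On the majority, its excess risk is at most $(a+2k/a)^2$ and its raw risk is at most $a^2+8k/a$. Take $a=k^{1/2}$ for the first claim and $a=k^{1/3}$ for the second. ∎

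### 4.3 A tractable version for linear models

Let $\mathcal F=\{x\mapsto\theta^\top x:\theta\in\mathbb R^d\}$. Fix $J\ge1$ and replace the weight $w(z)$ by the single power $z^{2J-2}$.

> **Algorithm 2.** Minimize $s\ge0$ over $(s,\theta)$, subject to the polynomial
> $$v\mapsto s\big(1+P_n(v^\top x)^{2J}\big)-P_n\big[(v^\top x)^{2J-1}(y-\theta^\top x)\big]$$
> being a sum of squares. Return the model $\hat f(x)=\hat\theta^\top x$.

The coefficients are affine in $(s,\theta)$, so this is a semidefinite program of size $d^{O(J)}$.

**Remark.** The first two terms of $w$ have the form $c+\eta u$ proposed in [1], with squared disagreement as the uncertainty $u$. The quantity used in [1] is a count of past errors, which depends on the label. Our weights do not, so mean-zero noise cancels in (3) when $Q=P$. The higher terms of $w$ give rare groups as much weight as possible while keeping the effect of misspecification bounded.

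## 5 Theory

**Basic settings.** The constants $\kappa,\beta$ are fixed, $L=\log(1/k)$, and $o(1)$ refers to $k\to0$.

**Theorem 5.1.** Under Assumption 3.1, the output of Algorithm 1 satisfies the following.

(a) In the population setting, $R_g(\hat f)\le324\,T(k_g)^2\,\mathrm{OPT}$ for every group $g$.

(b) Suppose that $\mathcal F$ is finite and its members take values in $[-1,1]$. With probability at least $1-\delta$, for every group $g$,
$$R_g(\hat f)\le C_{\kappa,\beta}\Big(T(k_g)^2\,\mathrm{OPT}+\frac{\log(4n|\mathcal F|/\delta)}{nk}\Big).$$

(c) $T(k_g)^2\le T(k)^2\le\exp\big((1+o(1))\sqrt{2\beta L\log L}\big)$.

The usual bound for ERM is of order $\mathrm{OPT}/k+\log(|\mathcal F|/\delta)/(nk)$. Part (b) makes the first coefficient subpolynomial and keeps the second term, up to $\log n$. The algorithm needs neither $G$ nor $\mathrm{OPT}$, and groups of constant mass lose only a constant factor on $\mathrm{OPT}$.

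An infinite bounded class can be replaced by a sup-norm net contained in it. If $\mathcal F$ is a list of checkpoints satisfying Assumption 3.1, part (b) gives model selection from a validation set that has no group labels.

The factor in Theorem 5.1 cannot be improved.

**Theorem 5.2.** Let $\mathcal F=\{x\mapsto\theta x\}$, or only its two members $\pm x$. For all small $k$ there is a distribution $P$ on $(0,1]\times\{\pm1\}$ with two decompositions into groups of mass at least $k$. Both satisfy Assumption 3.1 with $\kappa=1$, and both have
$$\mathrm{OPT}\le\exp\big(-(1-o(1))\sqrt{2\beta L\log L}\big).$$
Every randomized learner that is given $P$ and outputs an arbitrary function has $\mathbb E\max_gR_g(\hat f)\ge1$ under one of them.

The number of groups in this construction grows slowly with $1/k$. When that number is fixed, the price is smaller but still unbounded.

**Theorem 5.3.** Fix $G\ge2$. In the population setting, under Assumption 3.1 and for small $k$, the optimal factor for $G$ groups lies between $cL^{2\beta(G-1)}$ and $CL^{4\beta(G-1)}$. Here $c,C>0$ depend only on $\kappa,\beta,G$.

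The last two results concern computation.

**Theorem 5.4.** Let $\mathcal F$ be the linear models on $\mathbb R^d$, and let Assumption 3.1 hold with $\beta=1/2$. For each $J\ge1$ there is $C=C_{\kappa,J}$ with the following property. If $0<\gamma\le1/2$ and $n\ge C(d/k)^{2J}/(\delta\gamma^2)$, then with probability at least $1-\delta$ the output of Algorithm 2 satisfies
$$\max_gR_g(\hat f)\le C\,k^{-1/J}(\mathrm{OPT}+\gamma^2).$$

A statistical query of tolerance $\tau$ submits a function $h(x,y)\in[-1,1]$ and receives $Ph$ up to an adversarial error $\tau$.

**Theorem 5.5.** Fix $J\ge1$, let $k$ be small in terms of $J$, and let $d$ be large in terms of $J$ and $k$. Consider any randomized algorithm that makes at most $\exp(d^{1/3})$ queries of tolerance $d^{-J/5}$ and outputs an arbitrary function. There is a two-group instance for linear models on $\mathbb R^d$, with minority mass $k$, $\kappa=2$ and $\beta=1/2$, on which
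$$\mathrm{OPT}\le C_Jk^{1/J},\qquad\text{while}\qquad\max_gR_g(\hat f)\ge\tfrac15\ \text{ with probability at least }\tfrac12 .$$

Thus, for two sub-Gaussian groups, missing labels cost a polylogarithmic factor in information but a polynomial factor for polynomial statistical query algorithms. With group labels, the same problem is a convex program.

The proof of Theorem 5.1 has three steps. First, $D_P$ is a lower bound on the unobservable worst-group error, so $D_P(f^*)$ is small. Second, two models with small $D_P$ have a disagreement $z$ with $P\Phi(z)=O(1)$. Third, $\Phi$ grows so quickly that this controls the disagreement even on a group of mass $k$. The first step is the following lemma.

**Lemma 5.6.** Under Assumption 3.1, for all $f,f'\in\mathcal F$, all $s>0$ and $z=z_{f,f',s}$,
$$P[\psi(z)(y-f)]\le\max_g\sqrt{R_g(f)}\cdot P\Phi(z).$$

All proofs are in the Appendix.

## 6 Conclusion

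For the squared loss and light-tailed groups, missing group labels cost a factor that is unbounded but subpolynomial in the inverse minority mass. We determined its exponent to first order and attained it with disagreement weights, while standard loss-based weights can lose a polynomial factor.

The results are theoretical and do not use mixup. They cover a class of neural networks only if it satisfies Assumption 3.1. Theorem 5.2 is sharp for that assumption, and narrower families, such as exactly Gaussian groups, may allow a smaller factor. The exact exponent in Theorem 5.3 remains open.

## References

[1] Z. Han et al. Reweighted mixup for subpopulation shift. arXiv:2304.04148, 2023.

[2] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.

[3] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.

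[4] J. Duchi, T. Hashimoto, H. Namkoong. Distributionally robust losses for latent covariate mixtures. arXiv:2007.13982, 2020.

[5] E. Z. Liu et al. Just train twice: Improving group robustness without training group information. ICML, 2021.

[6] W. Hu, G. Niu, I. Sato, M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? ICML, 2018.

[7] A. Agarwal, T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. COLT, 2022.

[8] P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.

[9] G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. J. Eur. Math. Soc., 2020.

[10] M. P. Kim, A. Ghorbani, J. Zou. Multiaccuracy: Black-box post-processing for fairness in classification. AIES, 2019.

[11] A. Klivans, P. Kothari, R. Meka. Efficient algorithms for outlier-robust regression. COLT, 2018.

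[12] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.

[13] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[14] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

[15] N. Bergam, S. Deng, D. Hsu. The price of multi-group transductive learning. arXiv:2606.04423, 2026.

[16] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.

[17] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.

[18] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.

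## Appendix: Proofs

### A. Proof of Lemma 5.6

Fix a group, and take all expectations and norms under $P_g$. Call a random variable $Z$ *regular* if $\|Z\|_p\le\kappa p^\beta\|Z\|_2$ for all $p\ge2$.

**Clipping preserves regularity.** Let $Z\ne0$ be regular, and let $z$ be $Z$ clipped to $[-T,T]$. Put $c=\|z\|_2/\|Z\|_2\le1$, $U=z^2$ and $V=c^2Z^2$. If $V\le T^2$, then $V\le U\le T^2$. Otherwise $U=T^2$. In both cases, the convex function $\varphi(u)=u^{p/2}$ satisfies
$$\varphi(U)-\varphi(V)\le\varphi'(U)(U-V)\le\varphi'(T^2)(U-V).$$
Since $\mathbb EU=\mathbb EV$, we obtain $\|z\|_p\le c\|Z\|_p\le\kappa p^\beta\|z\|_2$. In particular, $z=z_{f,f',s}$ is regular.

**A moment inequality.** Let $\mu_j=\mathbb Ez^{2j}$. We claim that
$$\mathbb Ez^{4j-2}\le B_j\,\mu_{j-1}\mu_j\qquad(j\ge1).\tag{5}$$
For $j=1$ this is an equality. For $j\ge2$, put $\tau=1/h_j$ and $\sigma=\|z\|_2$. Then $4j-2=(1-\tau)2j+\tau q_j$, so Hölder's inequality and regularity give
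$$\mathbb Ez^{4j-2}\le\mu_j^{1-\tau}\big(\mathbb E|z|^{q_j}\big)^\tau\le B_j\,\mu_j^{1-\tau}\sigma^{2j\tau}\sigma^{2j-2}.$$
By Jensen's inequality, $\sigma^{2j}\le\mu_j$ and $\sigma^{2j-2}\le\mu_{j-1}$. This proves (5).

**Summation.** Let $b=m_g-f$. Cauchy–Schwarz, (5) and the identity $a_jB_j=a_{j-1}$ give
$$a_j\,\mathbb E|z^{2j-1}b|\le\|b\|_2\sqrt{a_{j-1}\mu_{j-1}\cdot a_j\mu_j}\le\tfrac12\|b\|_2\,(a_{j-1}\mu_{j-1}+a_j\mu_j).$$
Summing over $j\ge1$ yields
$$\mathbb E_g[\psi(z)(y-f)]=\mathbb E_g[\psi(z)b]\le\sqrt{R_g(f)}\;\mathbb E_g\Phi(z).$$
Multiply by $k_g$ and sum over the groups. ∎

### B. Proof of Theorem 5.1

**A deterministic bound.** Suppose that a positive number $\bar\varepsilon\ge\varepsilon$ has these properties:

- (i) $D_Q(f^*)\le\bar\varepsilon$;
- (ii) $Q\Phi(z)\ge\frac12P\Phi(z)$ for all $z=z_{f^*,f',s}$ with $f'\in\mathcal F$ and $s\in\mathcal S$;
- (iii) some $s\in\mathcal S$ lies in $[4\bar\varepsilon,8\bar\varepsilon]$.

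We claim that
$$\sqrt{R_g(\hat f)}\le18\,\bar\varepsilon\,T(k_g)\quad\text{for all }g.\tag{6}$$

Take $s$ from (iii), and put $v=\hat f-f^*$ and $z=z_{f^*,\hat f,s}$. We have $D_Q(\hat f)\le D_Q(f^*)\le\bar\varepsilon$. Since $\psi$ is odd and $\Phi$ is even,
$$Q[\psi(z)(y-f^*)]\le\bar\varepsilon\,Q\Phi(z),\qquad-Q[\psi(z)(y-\hat f)]\le\bar\varepsilon\,Q\Phi(z).$$
Add these and use $\psi(z)v\ge s\,z\psi(z)$ to obtain
$$s\big(Q\Phi(z)-1\big)\le2\bar\varepsilon\,Q\Phi(z).$$
Hence $Q\Phi(z)\le2$, and $P\Phi(z)\le4$ by (ii).

Let $t=T(k_g)\le T(k)$. On the event $|v|\ge st$ we have $|z|\ge t$. Markov's inequality and (2) therefore give
$$P_g(|v|\ge st)\le\frac{P\Phi(z)-1}{k_g(\Phi(t)-1)}\le\frac{3p_0}4 .$$
Comparing with (1) shows that $\|v\|_g\le2st\le16\bar\varepsilon t$. Since $\|f^*-m_g\|_g\le\bar\varepsilon\le2\bar\varepsilon t$, we obtain (6).

**Part (a).** For $Q=P$, Lemma 5.6 gives (i) for every $\bar\varepsilon>\varepsilon$. Conditions (ii) and (iii) are immediate. Let $\bar\varepsilon$ decrease to $\varepsilon$.

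**Part (b).** Write $T=T(k)$, $H=\Phi(T)\le5/(p_0k)$ and $\Delta=\log(4n|\mathcal F|/\delta)/n$. Set
$$\bar\varepsilon=2\varepsilon+8\sqrt{H\Delta}/T.$$
Because $R_g\le4$, the result is trivial if $H\Delta>1/8$, and (6) is trivial if $\bar\varepsilon>1/4$. Assume that neither holds. Since $H\ge T^2$, we have $\bar\varepsilon\ge1/n$, so (iii) holds.

Fix $z=z_{f^*,f',s}$ and put $V=\psi(z)(y-f^*)$. We have $|\psi(z)|\le H/T$ and $\psi(z)^2\le w(T)\Phi(z)\le H\Phi(z)/T^2$. Thus $|V|\le2H/T$ and $PV^2\le4H\,P\Phi(z)/T^2$.

By Bernstein's inequality and Lemma 5.6, except with probability $e^{-n\Delta}$,
$$P_nV\le\varepsilon P\Phi(z)+\frac{\sqrt{8H\Delta\,P\Phi(z)}}T+\frac{8H\Delta}{3T}\le\frac{\bar\varepsilon}2P\Phi(z).$$
The last step uses $P\Phi(z)\ge1$ and $H\Delta\le1/8$.

The lower-tail inequality for nonnegative variables, together with $\Phi(z)^2\le H\Phi(z)$, shows that except with probability $e^{-n\Delta}$,
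$$P_n\Phi(z)\ge P\Phi(z)-\sqrt{2H\Delta\,P\Phi(z)}\ge\tfrac12P\Phi(z).$$
There are at most $2n|\mathcal F|$ pairs $(f',s)$. A union bound therefore gives (i) and (ii) with probability at least $1-\delta$. Now square (6) and use $T(k_g)\le T$.

**Part (c).** As $j\to\infty$, we have $\log B_j=(2\beta+o(1))j\log j$, and so $\log(1/a_j)=(\beta+o(1))j^2\log j$. Equation (2) implies $a_jT(k)^{2j}\le4/(p_0k)$. Therefore
$$\log T(k)^2\le\frac{L+\log(4/p_0)}j+(\beta+o(1))j\log j.$$
Take $j=\lceil\sqrt{2L/(\beta\log L)}\rceil$. Each of the two terms is then $(\frac12+o(1))\sqrt{2\beta L\log L}$. ∎

### C. Proof of Theorem 5.2

We build two interleaved chains of groups. Each group hides a rare layer with larger inputs and the opposite slope, and the two chains produce the same mixture.

Fix $N\ge1$, and fix $\ell\ge1$ large enough that
$$r:=(1-2^{-\beta})(e\ell/\beta)^\beta\ge1.$$
For $0\le j\le N$, let $x_j=r^{j-N}$. Define masses by $\pi_j=e^{-\ell}r^{-2j}\pi_{j-1}$ for $j\ge1$, normalized by $2\sum_j\pi_j=1$. Then $\pi_0\ge1/4$.

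Let $Q_j^\pm$ be the law under which $x=x_j$ and $y\in\{\pm1\}$ has mean $\pm x_j$. Set $P=\sum_j\pi_j(Q_j^++Q_j^-)$. For each $\omega=\pm1$, the following $N+1$ measures sum to $P$, and their normalizations are the groups:
$$M_0=\pi_0(Q_0^++Q_0^-)+\pi_1Q_1^{-\omega},$$
$$M_j=\pi_jQ_j^\omega+\pi_{j+1}Q_{j+1}^{-\omega}\quad(0<j<N),\qquad M_N=\pi_NQ_N^\omega .$$

**Moment condition.** Differences of models are multiples of $x$, which is constant on group $N$. On group $j<N$, we have $\|x\|_2\ge x_j$ and $\|x\|_p\le x_j(1+re^{-\ell/p})$. The inequality $e^{-u}\le(\beta/(eu))^\beta$ gives $re^{-\ell/p}\le(1-2^{-\beta})p^\beta$. Also $1\le2^{-\beta}p^\beta$ for $p\ge2$. So Assumption 3.1 holds with $\kappa=1$.

**Risks.** The model $\omega x$ has excess risk zero on group $N$. On group $j<N$, the point $x_{j+1}$ contributes at most
$$4x_{j+1}^2\,\pi_{j+1}/\pi_j=4e^{-\ell}r^{-2N}.$$
The point $x_j$ contributes nothing if $j>0$, and at most $r^{-2N}$ if $j=0$. Hence
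$$\mathrm{OPT}\le3r^{-2N}.\tag{7}$$
The law of the learner's output does not depend on $\omega$. Its excess risk on group $N$ is $(\hat f(1)-\omega)^2$, whose average over the two signs is at least $1$.

**Masses.** Every group has mass at least $\pi_N$, and $\pi_N\ge k$ whenever
$$\log4+N\ell+N(N+1)\log r\le L.\tag{8}$$
Take $\ell=\sqrt L$, so that $\log r=(\beta/2+o(1))\log L$. For fixed $\eta\in(0,1)$, the choice $N=\lfloor(1-\eta)\sqrt{L/\log r}\rfloor$ satisfies (8) for large $L$. It gives
$$2N\log r=(1-\eta-o(1))\sqrt{2\beta L\log L}.$$
Insert this in (7) and let $\eta$ tend to zero slowly. ∎

### D. Proof of Theorem 5.3

For the lower bound, use Appendix C with $N=G-1$ and $\ell=L/G$. Condition (8) holds for large $L$, and (7) gives the claim.

For the upper bound, assume $L\ge1$ and let $\Lambda=e\kappa(2L)^\beta$. Let $v$ be a difference of two models, and put $\sigma_g=\|v\|_g$ and $S(t)=P(|v|\ge t)$. Markov's inequality with $p=2L$ gives
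$$P_g(|v|\ge t)\le k^2\qquad\text{whenever }t>0\text{ and }t\ge\Lambda\sigma_g.\tag{9}$$

Call $t>0$ *flat* for $v$ if $S(t)\ge p_0k$ and $S(t/(2\Lambda))\le2S(t)/p_0$. This property can be checked from $P$. Let $D'(f)$ be the supremum of zero and of
$$\mathbb E\big[\operatorname{sign}(v)(y-f)\ \big|\ |v|\ge t\big]$$
over all $v=f'-f$ with $f'\in\mathcal F$ and all $t$ flat for $v$. Let $\hat f$ minimize $D'$.

**The optimum passes every test.** By Cauchy–Schwarz within each group,
$$P\big[\operatorname{sign}(v)(y-f^*)\mathbf 1_{|v|\ge t}\big]\le\varepsilon\sum_gk_g\sqrt{P_g(|v|\ge t)}.$$
Let $t$ be flat. By (1), the groups with $\sigma_g>t/\Lambda$ have total mass at most $S(t/(2\Lambda))/p_0\le2S(t)/p_0^2$. By (9), the other groups contribute at most $k\le S(t)/p_0$ to the sum. Thus $D'(f^*)\le3\varepsilon/p_0^2$.

**A high flat level exists.** Let $v=\hat f-f^*$ and $\sigma=\max_g\sigma_g$. We may assume that $\sigma>0$. Put $t_i=\frac\sigma2(4\Lambda^2)^{-i}$. The $G$ intervals $[2t_{i+1},2t_i)$, $0\le i<G$, are disjoint and do not contain $\sigma$. So one of them contains no $\sigma_g$. Let $t=t_i$ for that interval.

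Let $K\ge k$ be the total mass of the groups with $\sigma_g\ge2t$. By (1), $S(t)\ge p_0K$. Every other group has $\sigma_g<t/(2\Lambda^2)$, so (9) gives $S(t/(2\Lambda))\le K+k^2\le2K$. Hence $t$ is flat for both $v$ and $-v$.

Adding the corresponding tests for $f^*$ and $\hat f$ gives
$$t\le\mathbb E\big[\,|v|\ \big|\ |v|\ge t\big]\le D'(f^*)+D'(\hat f)\le6\varepsilon/p_0^2.$$
Therefore $\sqrt{R_g(\hat f)}\le\varepsilon+\sigma\le\varepsilon+12(4\Lambda^2)^{G-1}\varepsilon/p_0^2$. ∎

### E. Proof of Theorem 5.4

For polynomials in $v\in\mathbb R^d$, write $p\preceq q$ if $q-p$ is a sum of squares. At bounded degree, this relation is preserved by expectations. Put $z=v^\top x$. We use three facts.

- Every nonnegative univariate polynomial is a sum of squares.
- $(\mathbb Ez^2)^j\preceq\mathbb Ez^{2j}$. This follows by applying Hurwitz's sum-of-squares form of the AM–GM inequality to $j$ independent copies of $z^2$.
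- [12, Theorem 1.6] There is a universal $C_0\ge1$ with the following property. If $X$ is centered and $\|u^\top X\|_p\le K\sqrt p\,\|u\|$ for all $u$ and all $p\ge1$, then $\mathbb E(u^\top X)^m\preceq(C_0K\sqrt m)^m\|u\|^m$ as polynomials in $u$, for every even $m$.

**Population certificate.** Write $f^*(x)=\theta^{*\top}x$, and define
$$A(v)=Pz^{2J},\qquad B(v)=P[z^{2J-1}(y-f^*)],\qquad M=(2C_0\kappa\sqrt J)^{2J}.$$
We claim that
$$B\preceq\varepsilon M(1+A).\tag{10}$$
If $\varepsilon=0$, then $B=0$. Otherwise fix $g$, and let $b=m_g-f^*$ and $\Sigma=\mathbb E_gxx^\top$.

The measure $(|b|/\varepsilon)P_g$ has mass at most $1$. Push it forward by $x\mapsto\Sigma^{\dagger/2}x$, put the missing mass at $0$, and multiply by an independent fair sign. The resulting vector $X$ is centered. Cauchy–Schwarz and Assumption 3.1 give
$$\mathbb E|u^\top X|^p\le\|u^\top\Sigma^{\dagger/2}x\|_{g,2p}^p\le(\kappa\sqrt{2p}\,\|u\|)^p.$$
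Apply the third fact with $u=\Sigma^{1/2}v$, and then the second:
$$\mathbb E_g[|b|z^{2J}]\preceq\varepsilon M(\mathbb E_gz^2)^J\preceq\varepsilon M\,\mathbb E_gz^{2J}.$$
By the first fact, $bz^{2J-1}\preceq|b|(1+z^{2J})$. Taking expectations and summing with weights $k_g$ proves (10).

**Sampling error.** Let $A_n,B_n$ be the empirical versions of $A,B$. The program is invariant under invertible linear changes of variables. After restricting to the span of the support, we may therefore assume $Pxx^\top=I$. The first two facts then give $\|v\|^{2J}\preceq A$ and $\|v\|^{2J-2}\preceq1+A$.

Each coordinate of $x$ has $L^2(P_g)$ norm at most $k^{-1/2}$, and hence $L^{4J}(P)$ norm at most $2\kappa\sqrt{J/k}$. Comparison with the zero model gives $\varepsilon\le1$ and $\|f^*\|_g\le2$. So $y-f^*$ has $L^{4J}(P)$ norm at most $1+4\kappa\sqrt J$.

It follows that every entry of the tensors $x^{\otimes2J}$ and $x^{\otimes(2J-1)}(y-f^*)$ has second moment $O_{\kappa,J}(k^{-2J})$. By Markov's inequality and the choice of $n$, with probability at least $1-\delta$ both empirical means have Frobenius error at most $\gamma$.

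Reshape the errors into matrices of operator norm at most $\gamma$. They pair $v^{\otimes J}$ with $v^{\otimes J}$ and with $v^{\otimes(J-1)}$, respectively. This gives
$$A-A_n\preceq\gamma\|v\|^{2J}\preceq\gamma A,$$
$$B_n-B\preceq\tfrac\gamma2\big(\|v\|^{2J}+\|v\|^{2J-2}\big)\preceq\gamma(1+A).$$
Thus $A\preceq2A_n$. Together with (10), this shows that $(s^*,\theta^*)$ is feasible for $s^*=2(\varepsilon M+\gamma)$.

**Comparison.** The optimal value is at most $s^*$. Evaluate the constraint for $\theta^*$ at $v=(\hat\theta-\theta^*)/(4s^*)$, and the constraint for $\hat\theta$ at $-v$. Their sum gives
$$4s^*A_n(v)\le2s^*(1+A_n(v)).$$
So $A_n(v)\le1$, and $k\|v^\top x\|_g^{2J}\le A(v)\le2$. Hence
$$\sqrt{R_g(\hat f)}\le\varepsilon+4s^*(2/k)^{1/(2J)}.\qquad∎$$

### F. Proof of Theorem 5.5

**Construction.** Let $Z$ be standard normal with density $\phi$. Put $\mu=ck^{-1/(2J)}$, where $c=c_J>0$ is chosen below and $k\le1/2$ is small enough that $\mu\ge10$. There is a unique polynomial $q$ of degree at most $2J-1$ with
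$$\int_{-1}^1t^iq(t)\,dt=\frac k{1-k}\big(\mathbb EZ^i-\mathbb E(Z+\mu)^i\big),\qquad0\le i\le2J-1.$$
On $[-1,1]$ it satisfies $|q|\le C_Jk\mu^{2J-1}=C_Jc^{2J}/\mu$. Choose $c$ so that $|q|\le\phi/\mu$ there.

Then $A_1=\phi+q\mathbf 1_{[-1,1]}$ and $A_2=\phi(\cdot-\mu)$ are densities. Their mixture $A=(1-k)A_1+kA_2$ has the same first $2J-1$ moments as $\phi$.

For a unit vector $u$, define groups $g=1,2$ of masses $1-k$ and $k$ as follows. Draw $\xi$ with $u^\top\xi\sim A_g$ and with independent standard Gaussian coordinates on $u^\perp$. Draw an independent fair sign $y$, and set $x=y\xi$. The law of $\xi$ is Gaussian in group 2. In group 1, its density is within a factor $1\pm0.1$ of the standard Gaussian density. So Assumption 3.1 holds with $\kappa=2$ and $\beta=1/2$.

The model $u^\top x/\mu$ has raw squared loss $\mu^{-2}$ on group 2. In group 1, with $t=u^\top x$,
$$|m_1(x)|=\frac{|A_1(t)-A_1(-t)|}{A_1(t)+A_1(-t)}\le\frac1\mu,$$
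and the same model has $L^2$ norm at most $2/\mu$. Hence $\mathrm{OPT}\le9/\mu^2$.

**A counting bound.** Suppose that vectors $e_u$ in a Hilbert space satisfy $\|e_u\|^2\le\chi$, and $|\langle e_u,e_{u'}\rangle|\le\tau^2/2$ for $u\ne u'$. Let $\|h\|\le1$, and suppose that $|\langle h,e_u\rangle|\ge\tau$ for $m$ indices. Summing those vectors with suitable signs gives $m^2\tau^2\le m\chi+m^2\tau^2/2$. Therefore
$$m\le2\chi/\tau^2.\tag{11}$$

For large $d$, normalized random sign vectors provide a set $\mathcal U$ of at least $\exp(\sqrt d/8)$ unit vectors with $|u^\top u'|\le d^{-1/4}$ for $u\ne u'$. We apply (11) twice in $L^2(P^0)$, where under $P^0$ the vector $\xi$ is standard Gaussian and $y$ is an independent fair sign.

**The queries.** Take $e_u=(A/\phi)(u^\top\xi)-1$. The function $A/\phi-1$ has coefficients $\alpha_i$ in the orthonormal Hermite basis that vanish for $i<2J$. The sum $\chi=\sum_i\alpha_i^2$ is finite and independent of $d$. Hence, for $u\ne u'$ in $\mathcal U$,
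$$|\langle e_u,e_{u'}\rangle|=\Big|\sum_i\alpha_i^2(u^\top u')^i\Big|\le\chi d^{-J/2}.$$
For large $d$, (11) applies with $\tau=d^{-J/5}$.

Fix the algorithm's randomness, answer every query by its mean under $P^0$, and call the output $f$. These answers are valid for all but $2\chi d^{2J/5}\exp(d^{1/3})$ members of $\mathcal U$.

**The output.** Let $\bar f$ be $f$ clipped to $[-1,1]$. The function $h=y\bar f(x)$ has mean zero under $P^0$. Now take $e_u=(A_2/\phi)(u^\top\xi)-1$, whose inner products are $\exp(\mu^2u^\top u')-1$. For large $d$, (11) with $\tau=1/2$ shows that $\mathbb E_2[y\bar f]<1/2$ for all but $8e^{\mu^2}$ members of $\mathcal U$.

For each remaining $u$, Cauchy–Schwarz gives $\mathbb E_2(y-\bar f)^2\ge(1-\mathbb E_2[y\bar f])^2\ge1/4$. Therefore
$$R_2(f)\ge R_2(\bar f)=\mathbb E_2(y-\bar f)^2-\mathbb E_2(y-m_2)^2\ge\tfrac14-\mu^{-2}\ge\tfrac15 .$$

Both exceptional sets are a vanishing fraction of $\mathcal U$. Use the oracle that returns the $P^0$ mean whenever that answer is valid. Averaging over the algorithm's randomness gives a $u$ for which the algorithm fails with probability at least $1/2$. ∎
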